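\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}

\title{Optimality Conditions for Robust DTC Problems:\\ A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mashkoorzadeh and Movahedian recently stated a subdifferential estimate and optimality conditions for robust problems whose objective is a maximum of differences of tangentially convex (DTC) functions. A one-dimensional example shows that these statements are false under their printed assumptions, so they cannot be proved at that strength. We give a short proof of the same conclusions, including the bound on the multipliers, under one additional hypothesis. It is strictly weaker than the semicontinuity property on which the original argument relies. The error bound and Abadie cases follow together from one inequality between support functions. The optimality conditions need no additional hypothesis for finite uncertainty sets or convex constituent functions.

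\medskip\noindent
\textbf{Keywords} Robust optimization $\cdot$ Tangential subdifferential $\cdot$ Max function $\cdot$ Multiplier rule
\end{abstract}

\section{Introduction}

A robust optimization problem guards against uncertain data by minimizing a worst-case cost under worst-case constraints. This produces nonsmooth max functions, and one wants optimality conditions written in terms of the original data. We consider
\[
\min\ \psi_0(x):=\max_{v\in V_0}\big(g_0(x,v)-h_0(x,v)\big)
\quad\text{s.t.}\quad x\in S, \tag{$RP_1$}
\]
where $V_0$ is compact, $S\subseteq\R^n$ is closed, and $g_0,h_0$ are tangentially convex in $x$.

DTC programs were studied in \cite{MMN}, and their robust version by Mashkoorzadeh and Movahedian \cite{MM}. The main result of \cite{MM} consists of an estimate for the limiting subdifferential of $\psi_0$ (Theorem~3 there) and three necessary conditions for $RP_1$ deduced from it (Theorems~7--9). The conditions concern an arbitrary closed set, an error bound and the Abadie constraint qualification, respectively.

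\emph{All four statements are false under the assumptions $A_1$--$A_4$ of \cite{MM}.} Their proofs use a Danskin formula \cite[Theorem~1]{MM} and a joint semicontinuity property \cite[Lemma~4]{MM}, and neither follows from $A_1$--$A_4$. What we prove is therefore a corrected theorem. The contributions are as follows.
\begin{enumerate}
\item Examples~\ref{ex:main} and~\ref{ex:kkt} refute the printed statements.
\item Theorems~\ref{th:max} and~\ref{th:opt} prove all four conclusions under a condition $R_1$, strictly weaker than the property claimed in \cite[Lemma~4]{MM}. For the two multiplier rules, the only tools are separation, Carath\'eodory's theorem and the fundamental theorem of calculus. The conjugate functions, interchange of limits, sum rules and formulas for subdifferentials of the distance function used in \cite{MM} are not needed for them.
\item The optimality conditions also hold if $R_1$ is replaced by Danskin's inequality $R_2$. We verify $R_2$ for finite uncertainty sets and for convex constituents, so in these cases the optimality conditions of \cite{MM} hold without any addition. Example~\ref{ex:sharp} gives a sense in which $R_2$ is necessary.
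\end{enumerate}

No result of \cite{MM} is used in the proofs. The ideas we use are classical. Following maximizers at nearby points goes back to Danskin \cite{Danskin}. Theorem~\ref{th:max} is essentially a case of Clarke's theorem on pointwise maxima (\cite{Clarke75}, \cite[Section~2.8]{Clarke}), although we prove it directly; see \cite{MN} for more general suprema. Exact penalization is also taken from \cite{Clarke}. Sublinear majorants of a directional derivative are Pshenichnyi's upper convex approximations, and fixing a subgradient of the subtracted term is standard in quasidifferential calculus (see \cite{Dolgopolik}). The closest precedent for our treatment of the constraints is the work of Mohammadi and Mordukhovich \cite{MoMo}, who obtain bounded multipliers from an error bound through directional derivatives, for smooth constraint maps. What we add is the counterexample, the corrected hypotheses and the shorter route.

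Section~\ref{pre} collects the facts from convex analysis that we need. Section~\ref{max} treats the max function, Section~\ref{CQ} the constraint qualifications, and Section~\ref{OPT} the optimality conditions. A reader interested only in $R_1$ may skip Propositions~\ref{pr:sel} and~\ref{pr:auto}.

\section{Preliminaries}\label{pre}

We write $d_S$ for the distance to $S$. The contingent cone $T(\bar x;S)$ consists of all $d$ such that $\bar x+t_kd_k\in S$ for some $t_k\downarrow0$ and $d_k\to d$.

Let $\varphi:\R^n\to\R$ be locally Lipschitz. The lower limit, upper limit and limit of $(\varphi(x+td)-\varphi(x))/t$ as $t\downarrow0$ are denoted by $\varphi^-(x;d)$, $\varphi^+(x;d)$ and $\varphi'(x;d)$. The Fr\'echet subdifferential $\hat\partial\varphi(x)$ is the set of $\xi$ with $\varphi(y)\ge\varphi(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. The limiting subdifferential $\partial_L\varphi(x)$ is the set of limits of sequences $\xi_k\in\hat\partial\varphi(x_k)$ with $x_k\to x$.

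The support function of a nonempty set $C\subseteq\R^n$ is $s_C(d):=\sup_{\xi\in C}\langle\xi,d\rangle$. It satisfies $s_{C+E}=s_C+s_E$. If $C$ is closed and convex, the separation theorem gives
\begin{equation}\label{sep}
\xi\in C\iff\langle\xi,d\rangle\le s_C(d)\quad\text{for all }d\in\R^n.
\end{equation}
Every sublinear $p:\R^n\to\R$ is the support function of the nonempty compact convex set $\{\xi\mid\langle\xi,\cdot\rangle\le p\}$. By Carath\'eodory's theorem, each point of $\co C$ is a convex combination of $n+1$ points of $C$, so $\co C$ is compact when $C$ is. These facts can be found in \cite{RW}.

\begin{definition}[see \cite{Psh}]
The function $\varphi$ is \emph{tangentially convex} at $x$ if $\varphi'(x;\cdot)$ exists and is sublinear. The compact convex set with this support function is the \emph{tangential subdifferential} $\partial_T\varphi(x)$.
\end{definition}

The compactness we need comes from the following observation.

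\begin{lemma}\label{lem:comp}
Let $W\subseteq\R^q$ be nonempty and compact. Let $p:W\times\R^n\to\R$ be upper semicontinuous (u.s.c.) in $w$ and sublinear in $d$, with $p(w,d)\le L\|d\|$ for some constant $L$. Then
\[
C_p:=\co\bigcup_{w\in W}\{\xi\mid\langle\xi,\cdot\rangle\le p(w,\cdot)\}
\]
is nonempty and compact, and $p(w,\cdot)\le s_{C_p}$ for every $w\in W$.
\end{lemma}

\begin{proof}
The pairs $(w,\xi)$ with $\langle\xi,\cdot\rangle\le p(w,\cdot)$ form a closed bounded set, and $C_p$ is the convex hull of its projection. The set indexed by $w$ in the union is nonempty and has support function $p(w,\cdot)$.
\end{proof}

\section{Max Function}\label{max}

Let $V\subseteq\R^q$ be nonempty and compact, and let $g,h:\R^n\times V\to\R$. Put
\[
f:=g-h,\qquad \psi(x):=\max_{v\in V}f(x,v),\qquad V(x):=\{v\in V\mid f(x,v)=\psi(x)\}.
\]
Derivatives and subdifferentials are always taken with respect to $x$. Throughout, we make the assumptions of \cite{MM}:
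\begin{itemize}
\item[$(A_1)$] $g$ and $-h$ are u.s.c.\ on $\R^n\times V$.
\item[$(A_2)$] Near each point of $\R^n$, the functions $g(\cdot,v)$ and $h(\cdot,v)$, $v\in V$, have a common Lipschitz constant.
\item[$(A_3)$] Each $g(\cdot,v)$ and $h(\cdot,v)$ is tangentially convex at every point.
\item[$(A_4)$] For fixed $x$ and $d$, the functions $g'(x,v;d)$ and $-h'(x,v;d)$ are u.s.c.\ in $v$.
\end{itemize}
Then $V(x)\ne\emptyset$ and $\psi$ is locally Lipschitz. Fix $\bar x\in\R^n$. We have
\begin{equation}\label{act}
y_k\to\bar x,\quad v_k\in V(y_k),\quad v_k\to w\quad\Longrightarrow\quad w\in V(\bar x),
\end{equation}
because $\psi(\bar x)=\lim f(y_k,v_k)\le f(\bar x,w)$. In particular, $V(\bar x)$ is compact. The set appearing in all the conclusions is
\[
D:=\co\bigcup_{w\in V(\bar x)}\big(\partial_Tg(\bar x,w)-\partial_Th(\bar x,w)\big).
\]

\begin{definition}
An \emph{upper model} of $\psi$ at $\bar x$ is a nonempty compact convex set $C\subseteq D$ such that $\psi^+(\bar x;\cdot)\le s_C$.
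\end{definition}

We will obtain an upper model from either of two conditions.
\begin{itemize}
\item[$(R_1)$] For all $w\in V(\bar x)$ and $d\in\R^n$,
\[
\limsup_{(x,v)\to(\bar x,w)}f'(x,v;d)\le g'(\bar x,w;d)+h'(\bar x,w;-d).
\]
\item[$(R_2)$] For all $d\in\R^n$, $\ \psi^+(\bar x;d)\le\max_{w\in V(\bar x)}f'(\bar x,w;d)$.
\end{itemize}
In upper limits, the values $x=\bar x$ and $v=w$ are allowed. We call the pair $(g,h)$ \emph{admissible} at $\bar x$ if it satisfies $A_1$--$A_4$ and at least one of $R_1$, $R_2$.

\begin{remark}
Condition $R_2$ is one half of the formula claimed in \cite[Theorem~1]{MM}. The claim of \cite[Lemma~4]{MM} is that $f'(\cdot,\cdot;d)$ is jointly u.s.c.\ at $(\bar x,w)$ for $w\in V(\bar x)$. This implies $R_1$, since sublinearity gives $-h'(x,v;d)\le h'(x,v;-d)$. The same inequality shows that $R_1$ holds when $g'$ and $h'$ are both jointly u.s.c.\ in $(x,v)$. For $g=0$, $h=|x|$ and $\bar x=0$, condition $R_1$ holds although $f'(\cdot\,;1)$ is not u.s.c. Thus $R_1$ is strictly weaker.
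\end{remark}

The following theorem corrects \cite[Theorem~3]{MM}. Its proof does not use $A_4$.

\begin{theorem}\label{th:max}
If $R_1$ holds, then $\psi$ has an upper model $C$ at $\bar x$, and $\partial_L\psi(\bar x)\subseteq C\subseteq D$.
\end{theorem}

\begin{proof}
For $w\in V(\bar x)$ put
\[
p(w,d):=\limsup_{(x,v)\to(\bar x,w),\ t\downarrow0}\frac{f(x+td,v)-f(x,v)}{t}.
\]
By $A_2$, $|p(w,d)|\le L\|d\|$ for some $L$. As an upper limit over neighbourhoods of $w$, the function $p$ is u.s.c.\ in $w$. It is positively homogeneous in $d$. Splitting the increment from $x$ to $x+te+td$ at $x+te$ shows that it is subadditive. Let $C:=C_p$ be the compact set of Lemma~\ref{lem:comp}, with $W=V(\bar x)$.

Since $f(\cdot,v)$ is locally Lipschitz, the quotient above equals $\int_0^1f'(x+\theta td,v;d)\,d\theta$. Hence $R_1$ gives
\[
p(w,d)\le g'(\bar x,w;d)+h'(\bar x,w;-d).
\]
The right side is the support function of the compact convex set $\partial_Tg(\bar x,w)-\partial_Th(\bar x,w)$. So $C\subseteq D$ by \eqref{sep}.

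Next, for any $x_k\to\bar x$ and positive $t_k\to0$,
\begin{equation}\label{est}
\limsup_{k\to\infty}\frac{\psi(x_k+t_kd)-\psi(x_k)}{t_k}\le s_C(d).
\end{equation}
Indeed, choose $v_k\in V(x_k+t_kd)$, and pass to a subsequence that realizes the upper limit and along which $v_k\to w$. Then $w\in V(\bar x)$ by \eqref{act}. The numerator is at most $f(x_k+t_kd,v_k)-f(x_k,v_k)$, so the upper limit is at most $p(w,d)\le s_C(d)$.

Taking $x_k=\bar x$ in \eqref{est} shows that $C$ is an upper model. Finally, let $\xi_k\in\hat\partial\psi(x_k)$ with $x_k\to\bar x$ and $\xi_k\to\xi$. Given $d$, choose $t_k\in(0,1/k)$ for which the quotient in \eqref{est} is at least $\langle\xi_k,d\rangle-1/k$. Then $\langle\xi,d\rangle\le s_C(d)$, and so $\xi\in C$.
\end{proof}

Without $R_1$ the theorem fails, even when $h=0$ and $g$ is smooth in $x$.

\begin{example}\label{ex:main}
Let $n=1$, $V=[0,1]$, $\bar x=0$, $h=0$ and
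\[
g(x,v):=x+\frac{4x^2v}{x^2+v^2},\qquad g(0,0):=0.
\]
The fraction lies between $0$ and $2|x|$, and equals $2|x|$ when $v=|x|$. Hence $g$ is continuous, and
\[
\psi(x)=x+2|x|\qquad(|x|\le1).
\]
Each $g(\cdot,v)$ is smooth, including $g(x,0)=x$, and
\[
\frac{\partial g}{\partial x}(x,v)=1+\frac{8xv^3}{(x^2+v^2)^2}\quad(x\ne0),\qquad
\frac{\partial g}{\partial x}(0,v)=1.
\]
This derivative is bounded by $5$ in absolute value, and it is continuous in $v$ for each fixed $x$. So $A_1$--$A_4$ hold. However,
\[
D=\{1\},\qquad \psi'(0;1)=3,\qquad \hat\partial\psi(0)=\partial_L\psi(0)=[-1,3].
\]
This contradicts Theorems~1, 2 and~3 of \cite{MM}. Since $\frac{\partial g}{\partial x}(v,v)=3$ for $v>0$, it also contradicts Lemma~4 there. The proof of that lemma assumes that a bounded double sequence has a double subsequence with a double limit, which fails for $k/(k+s)$.
\end{example}

We turn to $R_2$. Here we use Michael's selection theorem \cite{Michael} in the following form. Let $B$ be a multifunction from a compact metric space to $\R^n$ with nonempty closed convex values. If $d_{B(w_k)}(\eta)\to0$ whenever $w_k\to w$ and $\eta\in B(w)$, then there is a continuous map $b$ with $b(w)\in B(w)$ for all $w$.

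\begin{proposition}\label{pr:sel}
If $R_2$ holds, then $\psi$ has an upper model at $\bar x$.
\end{proposition}

\begin{proof}
The multifunction $B(w):=\partial_Th(\bar x,w)$ on $V(\bar x)$ satisfies Michael's hypothesis. Otherwise, separation gives $\varepsilon>0$, $w_k\to w$, $\eta\in B(w)$ and unit vectors $e_k\to e$ with $\langle\eta,e_k\rangle\ge h'(\bar x,w_k;e_k)+\varepsilon$. By $A_2$ and $A_4$ we get $\langle\eta,e\rangle\ge h'(\bar x,w;e)+\varepsilon$, contrary to $\eta\in B(w)$.

Take a continuous selection $b$ of $B$, and apply Lemma~\ref{lem:comp} to $p(w,d):=g'(\bar x,w;d)-\langle b(w),d\rangle$. The set $C_p=\co\bigcup_{w\in V(\bar x)}(\partial_Tg(\bar x,w)-b(w))$ is compact and lies in $D$. Since $f'(\bar x,w;\cdot)\le p(w,\cdot)\le s_{C_p}$, it is an upper model by $R_2$.
\end{proof}

For two large classes of data, $R_2$ follows from $A_1$--$A_4$.

\begin{proposition}\label{pr:auto}
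Condition $R_2$ holds if $V$ is finite, or if $g$ and $h$ are convex in $x$.
\end{proposition}

\begin{proof}
Choose $t_k\downarrow0$ realizing $\psi^+(\bar x;d)$, and $v_k\in V(\bar x+t_kd)$. By \eqref{act} we may assume $v_k\to w\in V(\bar x)$. If $V$ is finite, then $v_k=w$ for large $k$, so $\psi^+(\bar x;d)=f'(\bar x,w;d)$.

In the convex case put, for $t\ge0$,
\[
\phi_v(t):=g(\bar x+td,v)-h(\bar x,v)-t\,h'(\bar x,v;d)-\psi(\bar x)\ \ge\ f(\bar x+td,v)-\psi(\bar x).
\]
This function is u.s.c.\ in $v$. It is convex in $t$ with $\phi_v(0)\le0$, so $\phi_v(t)/t$ is nondecreasing for $t>0$. For each $\tau>0$ it follows that
\[
\psi^+(\bar x;d)\le\limsup_{k\to\infty}\phi_{v_k}(\tau)/\tau\le\phi_w(\tau)/\tau .
\]
The last term tends to $f'(\bar x,w;d)$ as $\tau\downarrow0$.
\end{proof}

Condition $R_2$ will suffice for the optimality conditions, but it does not give the estimate for $\partial_L\psi$.

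\begin{example}
Let $V$ be a singleton, $h=0$, and $g(x)=x^2\sin(1/x)$ with $g(0)=0$. Then $A_1$--$A_4$ and $R_2$ hold at $\bar x=0$, and $D=\{0\}$. The derivative of $g$ equals $-1$ at the points $1/(2\pi k)$, so $-1\in\partial_L\psi(0)\setminus D$.
\end{example}

\section{Constraint Qualifications}\label{CQ}

Consider the robust feasible set
\begin{equation}\label{S}
S:=\Big\{x\in\R^n\ \Big|\ \psi_j(x):=\max_{v\in V_j}g_j(x,v)\le0,\ j=1,\dots,m\Big\},
\end{equation}
where each pair $(g_j,0)$ satisfies $A_1$--$A_4$. For $\bar x\in S$ put
\[
J(\bar x):=\{j\mid\psi_j(\bar x)=0\},\qquad D_j:=\co\bigcup_{w\in V_j(\bar x)}\partial_Tg_j(\bar x,w).
\]
The generalized error bound and Abadie constraint qualifications of \cite{MM} are the following.
\begin{itemize}
\item GEBCQ: for some $\sigma>0$, one has $d_S(x)\le\sigma\sum_{j\in J(\bar x)}\max\{\psi_j(x),0\}$ for all $x$ near $\bar x$.
\item GACQ: if $\psi_j'(\bar x;d)\le0$ for all $j\in J(\bar x)$, then $d\in T(\bar x;S)$.
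\end{itemize}
Each of them bounds $d_S^-(\bar x;\cdot)$ by a support function. With empty sums equal to $\{0\}$, the relevant convex sets are
\[
M:=\sum_{j\in J(\bar x)}[0,\sigma]\,D_j,\qquad N:=\cl\sum_{j\in J(\bar x)}\R_+D_j .
\]

\begin{lemma}\label{lem:cq}
Let $(g_j,0)$ be admissible at $\bar x$ for each $j\in J(\bar x)$.
\begin{itemize}
\item[(a)] Under GEBCQ, $M$ is compact and $d_S^-(\bar x;\cdot)\le s_M$.
\item[(b)] Under GACQ, $d_S^-(\bar x;\cdot)\le s_N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $C_j$ be an upper model of $\psi_j$. For $w\in V_j(\bar x)$ we have $\psi_j\ge g_j(\cdot,w)$, with equality at $\bar x$. This gives the first inequality in
\begin{equation}\label{chain}
s_{D_j}\le\psi_j^-(\bar x;\cdot)\le\psi_j^+(\bar x;\cdot)\le s_{C_j}\le s_{D_j}.
\end{equation}
Thus $\psi_j'(\bar x;\cdot)=s_{D_j}$, and $D_j=C_j$ by \eqref{sep}. In particular, $D_j$ and $M$ are compact.

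(a) Put $x=\bar x+td$ in GEBCQ, divide by $t$ and let $t\downarrow0$. This gives
\[
d_S^-(\bar x;d)\le\sigma\sum_{j\in J(\bar x)}\max\{s_{D_j}(d),0\}=s_M(d).
\]

(b) Since $N$ is a cone, $s_N(d)$ is $0$ or $+\infty$. If it is $0$, then $\psi_j'(\bar x;d)=s_{D_j}(d)\le0$ for all $j\in J(\bar x)$. By GACQ, $\bar x+t_kd_k\in S$ for some $t_k\downarrow0$ and $d_k\to d$. Hence $d_S(\bar x+t_kd)\le t_k\|d-d_k\|$, and $d_S^-(\bar x;d)=0$.
\end{proof}

\section{Optimality Conditions for Robust DTC Problems}\label{OPT}

\subsection{A Maximum of DTC Functions as Objective}

Let $D_0$ be the set $D$ of Section~\ref{max} for the pair $(g_0,h_0)$. The three parts of the next theorem are the conclusions of Theorems~7, 8 and~9 of \cite{MM}.

For part (i) only, we use two standard facts \cite[Corollary~10.9 and Proposition~8.12]{RW}. First, $\partial_L(\varphi_1+\varphi_2)(x)\subseteq\partial_L\varphi_1(x)+\partial_L\varphi_2(x)$ for locally Lipschitz functions. Second, for convex functions $\partial_L$ is the subdifferential of convex analysis.

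\begin{theorem}\label{th:opt}
Let $\bar x$ be a local minimizer of $RP_1$, let $(g_0,h_0)$ be admissible at $\bar x$, and let $K>0$ be a Lipschitz constant of $\psi_0$ near $\bar x$.
\begin{itemize}
\item[(i)] One has $0\in D_0+K\partial_Ld_S(\bar x)$.
\end{itemize}
Suppose also that $S$ is given by \eqref{S}, with $(g_j,0)$ admissible at $\bar x$ for each $j\in J(\bar x)$.
\begin{itemize}
\item[(ii)] Under GEBCQ there are $v_{ij}\in V_j(\bar x)$ and $\lambda_{ij}\ge0$, with $\sum_{i=1}^{n+1}\lambda_{ij}\le\sigma K$ for each $j$, such that
\[
0\in D_0+\sum_{j\in J(\bar x)}\sum_{i=1}^{n+1}\lambda_{ij}\,\partial_Tg_j(\bar x,v_{ij}).
\]
\item[(iii)] Under GACQ one has $0\in D_0+N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $C\subseteq D_0$ be an upper model of $\psi_0$. For $x$ near $\bar x$, let $y$ be a point of $S$ nearest to $x$. Then $\|y-\bar x\|\le2\|x-\bar x\|$, so
\[
\psi_0(\bar x)\le\psi_0(y)\le\psi_0(x)+Kd_S(x).
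\]
Put $x=\bar x+td$, divide by $t$, and let $t\downarrow0$ along a sequence realizing $d_S^-(\bar x;d)$. We obtain
\begin{equation}\label{key}
0\le s_C(d)+Kd_S^-(\bar x;d)\qquad\text{for all }d\in\R^n.
\end{equation}

(ii), (iii). Let $E:=M$ under GEBCQ and $E:=N$ under GACQ. By \eqref{key} and Lemma~\ref{lem:cq}, $s_{C+KE}\ge0$. The convex set $C+KE$ is closed, because $C$ is compact and $E$ is closed. Hence \eqref{sep} gives
\[
0\in C+KE\subseteq D_0+KE.
\]
For $E=N$ this is (iii), since $KN=N$. For $E=M$ it becomes (ii) on applying Carath\'eodory's theorem to each $D_j$.

(i). The function $\varphi(x):=s_C(x-\bar x)+Kd_S(x)$ is Lipschitz, and \eqref{key} says that $\varphi^-(\bar x;\cdot)\ge0$. Any sequence $x_k\to\bar x$ with $x_k\ne\bar x$ has a subsequence of the form $\bar x+t_kd_k$ with $t_k\downarrow0$ and unit vectors $d_k\to d$. Along it, $\varphi(x_k)=\varphi(\bar x+t_kd)+o(t_k)$. Therefore
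\[
0\in\hat\partial\varphi(\bar x)\subseteq\partial_Ls_C(0)+K\partial_Ld_S(\bar x)=C+K\partial_Ld_S(\bar x).\qedhere
\]
\end{proof}

\begin{remark}
The cone $N$ is the closure of the set of finite nonnegative combinations of vectors from the sets $\partial_Tg_j(\bar x,w)$, where $j\in J(\bar x)$ and $w\in V_j(\bar x)$. In the display of \cite[Theorem~9]{MM}, the index $j$ stands under a union sign. The proof there identifies that set with the bipolar of $\bigcup_jD_j$, which is $N$, and we read it accordingly.
\end{remark}

If admissibility is reduced to $A_1$--$A_4$, all three parts fail.

\begin{example}\label{ex:kkt}
Take the objective of Example~\ref{ex:main} and the single constraint $g_1(x):=x\le0$. Since $\psi_0(x)=|x|$ on $[-1,0]$, the point $\bar x=0$ is a strict local minimizer. We have $d_S(x)=\max\{x,0\}$ and $T(0;S)=(-\infty,0]$, so GEBCQ and GACQ hold. But $D_0=D_1=\{1\}$ and $\partial_Ld_S(0)=[0,1]$. For every $K,\sigma>0$, the right sides of (i)--(iii) therefore lie in $[1,\infty)$. This refutes \cite[Theorems~7--9]{MM}.
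\end{example}

More generally, when $h=0$ and $\psi$ is directionally differentiable, every failure of $R_2$ yields a counterexample after a linear perturbation. Such perturbations preserve $A_1$--$A_4$ and do not affect $R_2$. Within this class, $R_2$ is thus necessary and sufficient for the conclusions to hold for all linear perturbations of the objective and all admissible constraints.

\begin{example}\label{ex:sharp}
Let $(g,0)$ satisfy $A_1$--$A_4$, and suppose that
\[
\psi'(\bar x;d)>\max_{w\in V(\bar x)}g'(\bar x,w;d)=s_D(d)
\]
for some $d$. Choose $a\in\R^n$ with $s_D(d)<\langle a,d\rangle<\psi'(\bar x;d)$. Then $\bar x$ is a local minimizer of $\psi-\langle a,\cdot\rangle$ on the ray $S:=\bar x+\R_+d$. Describe this ray by the convex constraint $g_1:=d_S\le0$, for which GEBCQ and GACQ hold. Every vector of $D_0=D-a$ has negative inner product with $d$. Every vector of $D_1=\partial_Ld_S(\bar x)$ has nonpositive inner product with $d$. So (i)--(iii) all fail.
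\end{example}

\subsection{A Difference of Suprema as Objective}

The second problem of \cite{MM} has $\psi_0=G-H$. Here $G$ and $H$ are the max functions of pairs $(g,0)$ and $(h,0)$ satisfying $A_1$--$A_4$, possibly over different compact sets. Let $D_G$ and $D_H$ be the corresponding sets $D$. Example~\ref{ex:kkt} with $H=0$ refutes \cite[Theorems~12--14]{MM}. Their corrected form follows from the same argument as above, and needs no additional hypothesis on $H$.

\begin{corollary}
Let $\bar x$ be a local minimizer of $G-H$ on a closed set $S$, and let $(g,0)$ be admissible at $\bar x$. Then, for every $\eta\in D_H$, parts (i)--(iii) of Theorem~\ref{th:opt} hold under their respective hypotheses on $S$, with $\eta$ in place of $0$ and $D_G$ in place of $D_0$. The multipliers and the points $v_{ij}$ may depend on $\eta$.
\end{corollary}

\begin{proof}
Let $C\subseteq D_G$ be an upper model of $G$. The first inequality of \eqref{chain} does not use admissibility, so $H^-(\bar x;d)\ge\langle\eta,d\rangle$. Hence $\psi_0^+(\bar x;\cdot)\le s_{C-\eta}$, and the proof of Theorem~\ref{th:opt} applies with $C-\eta$ in place of $C$.
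\end{proof}

\section{Conclusion}

Semicontinuity of the directional derivatives in the uncertain parameter alone does not control a max function, and for this reason the main results of \cite{MM} fail as printed. Under $R_1$, the limiting subdifferential estimate and the optimality conditions hold with unchanged conclusions. The optimality conditions also hold under $R_2$, which is automatic for finite uncertainty sets and for convex constituents. In each case, both multiplier rules follow from the penalty inequality \eqref{key} by separation.

\end{document}
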